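# Sharp bounds on the power gain of the exact conditional likelihood-ratio test in instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power the conditional likelihood-ratio test can gain by conditioning on all eigenvalues of the concentration matrix instead of using Kleibergen's smallest-eigenvalue bound. The setting is homoscedastic instrumental variables regression with $m\ge2$ endogenous variables under weak-instrument asymptotics. At level $\alpha$, for every number of instruments and every alternative, the bound retains at least the fraction $\mathbb P[\chi^2(1)>\chi^2_{1-\alpha}(m)-\chi^2_{1-\alpha}(1)]$ of the exact test's power. This constant is approached as the number of instruments grows, and no valid nonincreasing function of the smallest eigenvalue has a better worst case. At the 5% level, the supremum of the gain is 85.7 percentage points for $m=2$ and 98.3 for $m=4$. We also give sharp bounds for $p$-values, critical values, and null rejection rates.

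## 1 Introduction

When instruments are weak, Wald tests for a causal parameter can reject far too often (Staiger and Stock, 1997). The conditional likelihood-ratio test of Moreira (2003) avoids this by letting its critical value depend on the observed strength of identification. With $m$ endogenous variables, this strength is described by the $m$ eigenvalues of a concentration matrix.

Two critical values are in use. Kleibergen (2007) bounds the null distribution by one that involves only the smallest eigenvalue. Londschien (2025a) gives the exact asymptotic distribution given all eigenvalues. Earlier, Hillier (2009a) showed how to evaluate the conditional distribution function for known covariance, and Andrews and Guggenberger (2019) conditioned on all singular values in moment condition models.

How much the choice matters is disputed. Kleibergen (2007) regards the two distributions as practically the same. Londschien (2025a) simulates power gains of up to 6 percentage points for $m=2$ with 10 instruments, and up to 14 for $m=4$ with 20 instruments. To our knowledge, the only general result is that the gain is nonnegative. Hoekstra and Windmeijer (2026) numerically study a similar choice of conditioning eigenvalue for the subvector Anderson–Rubin test. Moreira, Ridder, and Sharifvaghefi (2026) exhibit large power losses of other robust tests, in designs that are not homoscedastic.

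We compute the supremum of the gain over all numbers of instruments and all parameters, for every $m\ge 2$ and every level. It is much larger than the simulations suggest, but smaller than one. We also show that no eigenvalue is dispensable. Every valid nonincreasing critical value function of the $j<m$ smallest eigenvalues loses an explicit amount of power along some sequence of designs with a growing number of instruments. For $j=1$, Kleibergen's bound has the smallest possible worst-case loss in this class.

The upper bound rests on a convolution theorem. After a convex transformation that depends only on the smallest eigenvalue and the degree of overidentification, the likelihood-ratio statistic is conditionally distributed as a $\chi^2(1)$ variable plus an independent nonnegative variable. This holds under every alternative.

## 2 Main result

We use the model and assumption of Londschien (2025a).

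**Model 1.** Let $y=X\beta_0+\varepsilon\in\mathbb R^n$ and $X=Z\Pi+V\in\mathbb R^{n\times m}$, with instruments $Z\in\mathbb R^{n\times k}$. Here $\Pi=\Pi_0/\sqrt n$ for a fixed $\Pi_0$ of rank $m$.

**Assumption 1.** There are positive definite matrices $\Omega$ and $Q$ such that, as $n\to\infty$,

- (a) $\frac1n(\varepsilon\ \ V)^T(\varepsilon\ \ V)\to_{\mathbb P}\Omega$,
- (b) $\operatorname{vec}\big((Z^TZ)^{-1/2}Z^T(\varepsilon\ \ V)\big)\to_d\mathcal N(0,\Omega\otimes \mathrm{Id}_k)$, and
- (c) $\frac1nZ^TZ\to_{\mathbb P}Q$.

Throughout, $m\ge2$ and $d:=k-m\ge1$. If $k=m$ or $m=1$, the two tests coincide.

Let $M_Z$ project onto the orthogonal complement of the columns of $Z$. To test a value $\beta$, put $u:=y-X\beta$ and $\tilde X:=X-u\,(u^TM_ZX)/(u^TM_Zu)$, and standardize:

$$
S_n:=(Z^TZ)^{-1/2}Z^Tu\,\Big[\frac{u^TM_Zu}{n-k}\Big]^{-1/2},\qquad
T_n:=(Z^TZ)^{-1/2}Z^T\tilde X\,\Big[\frac{\tilde X^TM_Z\tilde X}{n-k}\Big]^{-1/2}.
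$$

The likelihood-ratio statistic is $\|S_n\|^2-\lambda_{\min}\big((S_n\ \ T_n)^T(S_n\ \ T_n)\big)$, and the concentration matrix is $T_n^TT_n$.

Let $\delta:=\beta_0-\beta$. Under the covariance $\Omega$, let $\sigma^2$ be the variance of $\varepsilon_i+V_i^T\delta$, and let $\rho$ and $\Sigma$ be the coefficient and residual covariance from regressing $V_i$ on this variable. By Assumption 1 and Slutsky's lemma, $(S_n,T_n)\to_d(S,T)$. The entries of $S$ and $T$ are independent Gaussians with variance one and means

$$
\theta:=\mathbb E S=Q^{1/2}\Pi_0\delta/\sigma,\qquad \Theta:=\mathbb ET=Q^{1/2}\Pi_0(\mathrm{Id}_m-\delta\rho^T)\Sigma^{-1/2}. \tag{1}
$$

All rejection probabilities below refer to this limit. The null hypothesis is $\theta=0$.

Let $\lambda=(\lambda_1\le\dots\le\lambda_m)$ be the eigenvalues of $T^TT$, which are almost surely positive. Let $U_1,\dots,U_m$ be corresponding left singular vectors of $T$. Put $q_i:=(U_i^TS)^2$ and $q_0:=\|S\|^2-\sum_{i\ge1}q_i$. Londschien (2025a, proof of Theorem 1 and Section 3) shows the algebraic identity

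$$
\mathrm{LR}=L_\lambda(q):=\sum_{i=0}^mq_i-\mu=\sum_{i=1}^m\frac{\lambda_iq_i}{\lambda_i-\mu}, \tag{2}
$$

where $\mu$ is the unique solution in $(0,\lambda_1)$ of

$$
q_0=\mu\Big(1+\sum_{i=1}^m\frac{q_i}{\lambda_i-\mu}\Big). \tag{3}
$$

Given $T$, the $q_i$ are independent noncentral chi-squared variables, with $d$ degrees of freedom for $q_0$ and one for each of the others. They are central under the null.

For central $q$, the *exact* $p$-value at an observed statistic $x$ is $p_{\rm ex}(x):=\mathbb P[L_\lambda(q)>x]$. The critical value $c_{\rm ex}$ solves $p_{\rm ex}(c_{\rm ex})=\alpha$. *Kleibergen's* $p_{\rm K}$ and $c_{\rm K}$ are defined in the same way with every $\lambda_i$ replaced by $\lambda_1$. Thus $p_{\rm K}(x)=\mathbb P[\Gamma(d,m,\lambda_1)>x]$, where

$$
\Gamma(d,\nu,\ell):=\tfrac12\Big(q_0+q_1-\ell+\sqrt{(q_0+q_1+\ell)^2-4q_0\ell}\Big)
$$

for independent $q_0\sim\chi^2(d)$ and $q_1\sim\chi^2(\nu)$.

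Write $\pi_{\rm ex}:=\mathbb P[\mathrm{LR}>c_{\rm ex}]$ and $\pi_{\rm K}:=\mathbb P[\mathrm{LR}>c_{\rm K}]$. These are the limits of the finite-sample rejection rates as $n\to\infty$, since the critical values are continuous in $\lambda$ and $\mathrm{LR}$ has no atoms given $T$. Finally, let

$$
G_j(x):=\mathbb P[\chi^2(j)>x],\qquad z_j:=G_j^{-1}(\alpha),\qquad \kappa_j:=G_j(z_m-z_j).
$$

**Theorem 1.** *Let $k>m\ge2$ and $\alpha\in(0,1)$.*

*(a) For all $\lambda$ and $x>0$,*
$$p_{\rm ex}(x)\le p_{\rm K}(x)\le G_m\big(G_1^{-1}(p_{\rm ex}(x))\big).$$

*(b) For all $\lambda$,*
$$c_{\rm ex}\le c_{\rm K}\le (z_m/z_1)\,c_{\rm ex}.$$

*(c) For all $\theta$ and $\Theta$,*
$$\pi_{\rm K}\ge\kappa_1\,\pi_{\rm ex}\qquad\text{and}\qquad\pi_{\rm K}\ge G_1(z_m).$$
*In particular, $0\le\pi_{\rm ex}-\pi_{\rm K}\le1-\kappa_1$.*

All proofs are in Appendix A. The next theorem shows that none of the constants can be improved uniformly in $k$. It also covers other ways of discarding eigenvalues.

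**Theorem 2.** *Fix $1\le j<m$ and $\alpha\in(0,1)$. There are alternatives $(\theta_k,\Theta_k)$ with the following properties as $k\to\infty$.*

*(a) For any fixed $\Omega$, all large $k$, and any $Q$, the pair $(\theta_k,\Theta_k)$ arises from Model 1 through (1). Along this sequence, $\pi_{\rm ex}\to1$.*

*(b) For each $k$, let $c_k(\lambda_1,\dots,\lambda_j)$ be measurable and nonincreasing in each argument. Suppose that $\mathbb P[\mathrm{LR}>c_k(\lambda_1,\dots,\lambda_j)]\le\alpha$ whenever $\theta=0$ and $\Theta$ has full rank. Then, along $(\theta_k,\Theta_k)$,*
$$\limsup_{k\to\infty}\mathbb P[\mathrm{LR}>c_k(\lambda_1,\dots,\lambda_j)]\le\kappa_j.$$

*(c) Let $j=1$. Along $(\theta_k,\Theta_k)$, we have $\pi_{\rm K}\to\kappa_1$. Along the null sequence $(0,\Theta_k)$, we have $\pi_{\rm K}\to G_1(z_m)$, $c_{\rm K}/c_{\rm ex}\to_{\mathbb P}z_m/z_1$, and*
$$\big(p_{\rm ex}(\mathrm{LR}),\,p_{\rm K}(\mathrm{LR})\big)\to_d\big(G_1(W),\,G_m(W)\big),\qquad W\sim\chi^2(1).$$

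Part (b) requires only unconditional validity. Together, the two theorems identify the best worst case that the smallest eigenvalue allows.

**Corollary 3.** *For $m\ge 2$ and $\alpha\in(0,1)$,*
$$\sup_{k,\theta,\Theta}(\pi_{\rm ex}-\pi_{\rm K})=\mathbb P[\chi^2(1)\le z_m-z_1].$$
*No family of critical values $c_k(\lambda_1)$ as in Theorem 2(b) has a smaller worst-case power loss relative to the exact test.*

The power gain is the probability that $\mathrm{LR}$ falls between $c_{\rm ex}$ and $c_{\rm K}$. This interval can be arbitrarily long: in the proof of Theorem 2, its length is of order $k^{1/4}$. Theorem 1 therefore needs a scale on which the interval stays short and $\mathrm{LR}$ cannot concentrate. The scale that makes Kleibergen's bound for *two* endogenous variables exactly $\chi^2(2)$ does this for every $m$.

**Theorem 4.** *Fix $k>m\ge2$ and $0<\lambda_1\le\dots\le\lambda_m$, and let*
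$$w(x):=-2\log\mathbb P[\Gamma(d,2,\lambda_1)>x].$$

*(a) The function $w$ is an increasing convex bijection of $[0,\infty)$.*

*(b) The variable $w(\Gamma(d,m,\lambda_1))$ is stochastically no larger than $\chi^2(m)$.*

*(c) Let $q_0,\dots,q_m$ be independent chi-squared variables with $d,1,\dots,1$ degrees of freedom and arbitrary noncentralities. Then*
$$w(L_\lambda(q))\overset d=W+\xi$$
*for some $W\sim\chi^2(1)$ and $\xi\ge0$ that are independent.*

## 3 Computation

Kleibergen's $p$-value is a one-dimensional integral (Hillier, 2009b; Londschien, 2025b), while the exact $p$-value is more expensive. Theorem 1(a) brackets the second in terms of the first:

$$
G_1\big(G_m^{-1}(p_{\rm K})\big)\le p_{\rm ex}\le p_{\rm K}.
$$

The tests can thus disagree only if $\alpha<p_{\rm K}\le G_m(z_1)$. Outside this range, the decision is known without computing $p_{\rm ex}$.

The bracket is deterministic and holds at every tested $\beta$. Hence, in every sample, Kleibergen's confidence set of level $1-\alpha$ lies between the exact confidence sets of levels $1-\alpha$ and $1-G_1(z_m)$.

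The transformation $w$ has a closed form. The event $\Gamma(d,2,\ell)>x$ is the event $q_1>x\,(1-q_0/(x+\ell))$ with $q_1\sim\chi^2(2)$. Integrating over $q_0$ gives

$$
e^{-w(x)/2}=G_d(x+\lambda_1)+e^{-x/2}\,(1+x/\lambda_1)^{d/2}\,\big(1-G_d(\lambda_1)\big).
$$

## 4 Numerical analysis

Table 1 evaluates the constants at $\alpha=0.05$. The entries come from chi-squared distribution functions and involve no simulation.

| $m$ | $\sup c_{\rm K}/c_{\rm ex}$ | $\sup p_{\rm K}$ at $p_{\rm ex}=0.05$ | $\inf\pi_{\rm K}$ under the null | $\inf\pi_{\rm K}/\pi_{\rm ex}$ | $\sup(\pi_{\rm ex}-\pi_{\rm K})$ |
|---|---|---|---|---|---|
| 2 | 1.56 | 0.15 | 0.0144 | 0.143 | 0.857 |
| 3 | 2.03 | 0.28 | 0.0052 | 0.046 | 0.954 |
| 4 | 2.47 | 0.43 | 0.0021 | 0.017 | 0.983 |

*Table 1: Extremes over the number of instruments and all parameters.*

### The critical value function

For $m=2$, Kleibergen's critical value exceeds the exact one by at most 56%. In the extremal design, $\lambda_1-k$ is much larger than $\sqrt k$ but much smaller than $k$, and the other eigenvalues are much larger than $k$. The weak direction then dominates the null distribution, which becomes a large multiple of $\chi^2(1)$. Kleibergen's bound uses the same multiple of $\chi^2(m)$.

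### Size

However unequal the eigenvalues are, Kleibergen's test rejects a true null with probability at least $G_1(z_m)$. For $m=2$, this is about 1.4%.

### Power

In the extremal design, a deviation in a strongly identified coefficient shifts the rescaled statistic by an asymptotically deterministic amount. A shift by $z_1$ makes the exact test reject with probability tending to one. Kleibergen's test still needs the remaining $\chi^2(1)$ term to exceed $z_m-z_1$.

Retaining a few more eigenvalues does not remove the loss. For $m=4$, Theorem 2 gives worst-case losses of at least about 83 and 36 percentage points when two and three eigenvalues are used.

These extremes are approached by letting $k\to\infty$ after $n\to\infty$. Theorem 1 holds for every $k$, but we do not determine the supremum for fixed $k$, which can be much smaller. We also do not claim that the bound in Theorem 2(b) is sharp for $j\ge2$.

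## A Proofs

We use two standard facts (see Barlow and Proschan, 1975). A log-concave density has a nondecreasing hazard rate. If a ratio of densities $f/g$ is nonincreasing, then $f$ is stochastically no larger than $g$, and the reverse holds for a nondecreasing ratio. We set $x_+^p:=0$ for $x\le0$, also when $p<0$.

In Lemmas 5 to 7, write $\ell:=\lambda_1$ and treat $q_2,\dots,q_m\ge0$ as constants. For $0<\mu<\ell$, define

$$
N(\mu):=\sum_{i\ge2}\frac{\ell q_i}{\lambda_i-\mu},\qquad R(\mu):=\sum_{i\ge2}\frac{(\lambda_i-\ell)q_i}{\lambda_i-\mu},\qquad A:=N+R=\sum_{i\ge2}\frac{\lambda_iq_i}{\lambda_i-\mu},
$$

and $B(\mu):=(\ell-\mu)(1+A'(\mu))$. The functions $N$, $R$, and $A$ are nonnegative and nondecreasing. Comparing summands shows that

$$
(\ell-\mu)N'\le N\qquad\text{and}\qquad B=\ell-\mu+N-\mu R'. \tag{4}
$$

For $a>0$, let $h_a(\mu):=\mu^{a-1}e^{-\mu/2}$.

**Lemma 5.** *Let $q_0\sim\chi^2(2a)$ and $q_1\sim\chi^2(\nu)$ be independent. The density of $L_\lambda(q)$ at $x>0$ is proportional to*

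$$
e^{-x/2}\int_0^\ell h_a(\mu)\,(\ell-\mu)^{\nu/2-1}\,(x-A)_+^{\nu/2-1}\,(x+\ell-R)^{a-1}\,(x-A+B)\,d\mu, \tag{5}
$$

*where the integrand is zero if $x\le A$.*

*Proof.* Solving (2) and (3) for $(q_0,q_1)$ in terms of $x=L_\lambda(q)$ and $\mu$ gives

$$
q_0=\frac\mu\ell\,(x+\ell-R),\qquad q_1=\frac{\ell-\mu}\ell\,(x-A).
$$

This is a bijection from $\{0<\mu<\ell,\ x>A(\mu)\}$ onto $(0,\infty)^2$. By (4), we have $x-A+(\ell-\mu)A'=x-R-\mu R'$. The absolute Jacobian determinant is therefore

$$
\frac{\mu\,(x-R-\mu R')+(\ell-\mu)(x+\ell-R-\mu R')}{\ell^2}=\frac{x+\ell-\mu-R-\mu R'}\ell=\frac{x-A+B}{\ell}.
$$

Also $q_0+q_1=x+\mu-\sum_{i\ge2}q_i$. Substitute these into the joint density of $(q_0,q_1)$ and integrate out $\mu$. ∎

Let $b_{a,\nu}\in(0,\ell)$ be the mean of $\ell-\mu$ under the density proportional to $h_a(\mu)(\ell-\mu)^{\nu/2-1}$ on $(0,\ell)$. By the monotonicity of the density ratios, $b_{a,\nu}$ increases in $\nu$ and decreases in $a$. Taking $q_2=\dots=q_m=0$ in (5) shows that $\Gamma(2a,\nu,\ell)$ has density proportional to

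$$
x^{\nu/2-1}e^{-x/2}(x+\ell)^{a-1}(x+b_{a,\nu}). \tag{6}
$$

Define $\varphi_a(x):=(x+\ell)^{a-1}(x+b_{a,2})$. This function is log-concave on $[0,\infty)$, because

$$
(\log\varphi_a)''(x)=\frac{1-a}{(x+\ell)^2}-\frac1{(x+b_{a,2})^2}<0 .
$$

The next lemma concerns the Stein kernel (Stein, 1986) of a truncated gamma distribution.

**Lemma 6.** *Let $h:=h_a$ and $b:=b_{a,2}$. Define $\tau$ on $(0,\ell]$ by*
$$\tau(\mu)h(\mu)=\int_0^\mu(\ell-b-t)\,h(t)\,dt.$$
*Then*
$$0\le\tau(\mu)\le\min\{(\ell-b)\,\mu/a,\ b\,(\ell-\mu)\}.$$

*Proof.* The number $\bar\mu:=\ell-b$ is the mean of a $\chi^2(2a)$ variable conditioned to be below $\ell$. Hence $\bar\mu\le2a$ and $\tau(\ell)=0$. From $(2\mu h)'=(2a-\mu)h$, we obtain

$$
\tau(\mu)=2\mu-(2a-\bar\mu)\,\mu\int_0^1t^{a-1}e^{\mu(1-t)/2}\,dt .
$$

So $\tau$ extends to a concave function on $[0,\ell]$ with $\tau(0)=0$ and $\tau'(0)=\bar\mu/a$. The identity $(\tau h)'=(\bar\mu-\mu)h$ gives $\tau'(\ell)=-b$. A concave function lies above its chord and below its tangents at the endpoints, which gives the three bounds. ∎

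The main step is to write (5) as a mixture of terms with a common monotone structure.

**Lemma 7.** *In Lemma 5, let $2a\ge d$ be an integer and let $\nu$ be odd. The density of $L_\lambda(q)$ can be written as*

$$
e^{-x/2}\varphi_{d/2}(x)\int_0^\ell(x-A(\mu))_+^{-1/2}\,u_\mu(x)\,d\mu,
$$

*where $u_\mu(x)$ is jointly measurable and, for each $\mu$, nonnegative and nondecreasing in $x>A(\mu)$.*

*Proof.* Write $h:=h_a$, $b:=b_{a,2}$, and $s:=x-R(\mu)$. Then $x-A=s-N$, and $x>A$ means $s>N\ge0$. In the product

$$
\frac{\varphi_a(s)}{\varphi_{d/2}(x)}=\frac{\varphi_a(x-R)}{\varphi_a(x)}\cdot(x+\ell)^{a-d/2}\cdot\frac{x+b_{a,2}}{x+b_{d/2,2}},
$$

all three factors are nondecreasing in $x$. For the first, this follows from log-concavity, and for the third from $b_{a,2}\le b_{d/2,2}$. It therefore suffices to write the integral in (5) as

$$
\int_0^\ell(s-N)_+^{-1/2}\,\varphi_a(s)\,v_\mu(s)\,d\mu \tag{7}
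$$

with $v_\mu$ nonnegative and nondecreasing on $s>N$. Note that $(s-N)/(s+b)$ has these two properties.

*Case $\nu\ge3$.* The integral already has the form (7), with

$$
v_\mu(s)=h\,(\ell-\mu)^{\nu/2-1}\cdot\frac{s-N}{s+b}\cdot(s-N)^{(\nu-3)/2}\,(s-N+B).
$$

*Case $\nu=1$.* Fix $x$. The set $\{\mu:A(\mu)<x\}$ is either empty, in which case (5) and (7) both vanish, or an interval $(0,\mu_x)$ with $\mu_x\le\ell$. On this interval, the integrand in (5) is

$$
K:=D\,(s-N+B),\qquad D:=h\,(\ell-\mu)^{-1/2}(s-N)^{-1/2}(s+\ell)^{a-1}.
$$

We add to $K$ the $\mu$-derivative of

$$
H(\mu):=\frac{\tau h}{N+b}\,(\ell-\mu)^{-1/2}(x-A)^{1/2}(x+\ell-R)^{a-1},
$$

with $\tau$ from Lemma 6. This function tends to zero at both ends of the interval. Indeed, $x+\ell-R\in[\ell,x+\ell]$ and $N+b\ge b$. At $0$, we have $\tau h=O(\mu^a)$. If $\mu_x<\ell$, then $x-A\to0$ at $\mu_x$. If $\mu_x=\ell$, then $\tau(\ell-\mu)^{-1/2}\to0$ by Lemma 6.

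Using $(\tau h)'=(\ell-\mu-b)h$, differentiation gives $K+H'=D\Lambda/(N+b)$, where

$$
\begin{aligned}
\Lambda={}&(N+b)(s-N+B)-\frac{\tau A'}2\\
&+(s-N)\Big[\ell-\mu-b+\frac\tau{2(\ell-\mu)}-\frac{\tau N'}{N+b}-\frac{(a-1)\tau R'}{s+\ell}\Big].
\end{aligned}
$$

Define the following quantities, which do not depend on $x$:

$$
C_0:=B-\frac{\tau A'}{2(N+b)},\qquad C_1:=\frac\tau2\Big[\frac1{\ell-\mu}+\frac{R'-N'}{N+b}\Big],\qquad \zeta:=\frac{(1-a)\tau}\mu .
$$

We have

$$(N+b)B-\frac{\tau A'}2=C_0(s+b)-C_0(s-N),$$

and (4) gives

$$N+\ell-\mu-C_0=\mu R'+\frac{\tau(N'+R')}{2(N+b)}.$$

Substituting these two identities into $\Lambda$ yields

$$
\frac{\Lambda}{s+b}=C_0+C_1\,\frac{s-N}{s+b}+\mu R'\,\frac{(s-N)(s+\ell+\zeta)}{(s+b)(s+\ell)}. \tag{8}
$$

Each term in (8) is nonnegative and nondecreasing in $s>N$, as we now check.

- The bound $\tau\le b(\ell-\mu)$ gives $C_0\ge B-(\ell-\mu)A'/2\ge0$.
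- The inequality in (4) gives $N'/(N+b)\le1/(\ell-\mu)$, so $C_1\ge0$.
- If $a\ge1$, Lemma 6 gives $-\ell\le\zeta\le0$. Then $(s+\ell+\zeta)/(s+\ell)$ is nonnegative and nondecreasing, and so is the third term.
- The remaining case is $a=1/2$. Here $h$ is decreasing, so $\ell-b\le\ell/2$, and Lemma 6 gives $0\le\zeta\le\ell-b\le b$. The last fraction in (8) is the product of $(s-N)/s$, which is nondecreasing, and $s(s+\ell+\zeta)/\{(s+b)(s+\ell)\}$. The logarithmic derivative of the latter is
$$
\frac b{s(s+b)}-\frac\zeta{(s+\ell)(s+\ell+\zeta)}\ge0,
$$
because $\zeta\le b\le\ell$.

In particular, both $K$ and $K+H'$ are nonnegative. Integrate over compact subintervals increasing to $(0,\mu_x)$. Since $H$ vanishes at the endpoints, monotone convergence gives $\int K=\int(K+H')$. This is (7) with

$$
v_\mu(s)=\frac{h\,(\ell-\mu)^{-1/2}}{N+b}\cdot\frac{\Lambda}{s+b}.\qquad∎
$$

**Lemma 8.** *Suppose that a probability density on $(0,\infty)$ has the form*
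$$f(v)=e^{-v/2}\int(v-t_\mu)_+^{-1/2}\,u_\mu(v)\,d\mu.$$
*Here $t_\mu\ge0$ and $u_\mu(v)$ are measurable, and each $u_\mu$ is nonnegative and nondecreasing on $(t_\mu,\infty)$. Then $f$ is the density of $W+\xi$, with $W\sim\chi^2(1)$ and $\xi\ge0$ independent.*

*Proof.* For $t<r<v$, the substitution $s=r+(v-r)\sin^2\phi$ shows that

$$
(v-t)^{-1/2}=\frac1\pi\int_r^v(v-s)^{-1/2}\,\frac{\sqrt{r-t}}{(s-t)\sqrt{s-r}}\,ds .
$$

So, for every $r\ge t$, the function $v\mapsto(v-t)_+^{-1/2}1_{\{v>r\}}$ is a positive mixture of the functions $(v-s)_+^{-1/2}$ with $s\ge r$. For $r=t$ this is trivial.

Outside a countable set of $v>t_\mu$,
$$u_\mu(v)=u_\mu(t_\mu+)+\int_{(t_\mu,\infty)}1_{\{v>r\}}\,du_\mu(r).$$
By Tonelli's theorem, there is thus a positive measure $\eta$ on $[0,\infty)$ such that, almost everywhere,

$$
f(v)=e^{-v/2}\int(v-s)_+^{-1/2}\,\eta(ds)=\int f_1(v-s)\,\sqrt{2\pi}\,e^{-s/2}\,\eta(ds),
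$$

where $f_1$ is the $\chi^2(1)$ density. Integrating over $v$ shows that $\sqrt{2\pi}\,e^{-s/2}\eta(ds)$ is a probability measure. Take it as the law of $\xi$. ∎

The last lemma describes the extremal regime.

**Lemma 9.** *Fix $1\le j\le m$, $r>0$, and $t\ge0$. Let $\lambda$ and $q$ be random and indexed by $k\to\infty$. Suppose that*

$$
\frac{\lambda_i-k}{k^{3/4}}\to_{\mathbb P}r\quad(i\le j),\qquad \frac k{\lambda_i}\to_{\mathbb P}0\quad(i>j), \tag{9}
$$

$$
q_0=k+O_{\mathbb P}(\sqrt k),\qquad\sum_{i=1}^jq_i\to_d\chi^2(j),\qquad k^{-1/4}\sum_{i>j}q_i\to_{\mathbb P}t. \tag{10}
$$

*Then $k^{-1/4}L_\lambda(q)\to_d\chi^2(j)/r+t$.*

*Proof.* By (3), $\mu\le q_0$. Hence $\lambda_i/(\lambda_i-\mu)$ is $O_{\mathbb P}(k^{1/4})$ for $i\le j$ and $1+o_{\mathbb P}(1)$ for $i>j$. By (2),
$$0\le q_0-\mu\le L_\lambda(q)=O_{\mathbb P}(k^{1/4}).$$
So $\mu=k+O_{\mathbb P}(\sqrt k)$, and $k^{-1/4}\lambda_i/(\lambda_i-\mu)\to_{\mathbb P}1/r$ for $i\le j$. Insert this into (2). ∎

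We prove Theorem 4 first, as Theorem 1 depends on it.

**Proof of Theorem 4.** (a) By (6), the density $g$ of $\Gamma(d,2,\lambda_1)$ is proportional to $e^{-x/2}\varphi_{d/2}(x)$. It is positive and log-concave. So $w'$, which is twice the hazard rate, is positive and nondecreasing. Clearly $w(0)=0$ and $w(\infty)=\infty$.

The inverse $\omega:=w^{-1}$ is concave and satisfies $g(\omega(v))\,\omega'(v)=\frac12e^{-v/2}$. We will use the following consequence. If a random variable has density $g(x)\psi(x)$, then its image under $w$ has density $\frac12e^{-v/2}\psi(\omega(v))$.

(b) By (6), the density of $w(\Gamma(d,m,\lambda_1))$ divided by the $\chi^2(m)$ density is proportional to

$$
\Big(\frac{\omega(v)}v\Big)^{m/2-1}\cdot\frac{\omega(v)+b_{d/2,m}}{\omega(v)+b_{d/2,2}}.
$$

The first factor is nonincreasing because $\omega$ is concave, $\omega(0)=0$, and $m\ge2$. The second is nonincreasing because $b_{d/2,m}\ge b_{d/2,2}$.

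(c) Noncentral chi-squared distributions are Poisson mixtures of central ones. We may thus take $q_0\sim\chi^2(d+2I)$ and $q_1\sim\chi^2(1+2J)$, given independent Poisson variables $I$ and $J$. Condition on $I,J,q_2,\dots,q_m$, and put $t_\mu:=w(A(\mu))$. By Lemma 7, the conditional density of $w(L_\lambda(q))$ is proportional to

$$
e^{-v/2}\int_0^{\lambda_1}(v-t_\mu)_+^{-1/2}\,\Big[\frac{v-t_\mu}{\omega(v)-\omega(t_\mu)}\Big]^{1/2}u_\mu(\omega(v))\,d\mu .
$$

The bracket is nondecreasing in $v>t_\mu$ by concavity of $\omega$. By Lemma 8, the conditional law is the convolution of $\chi^2(1)$ with a law on $[0,\infty)$. This property is preserved under mixing. ∎

**Proof of Theorem 1.** Increasing $\lambda_i$ decreases the right side of (3) at fixed $\mu$. It therefore increases the solution $\mu$ and decreases $L_\lambda(q)$. This gives $p_{\rm ex}\le p_{\rm K}$ and $c_{\rm ex}\le c_{\rm K}$, which is Kleibergen's bound. It also shows that $c_{\rm K}$ is nonincreasing in $\lambda_1$.

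By Theorem 4(b), and by Theorem 4(c) for central $q$,

$$
p_{\rm K}(x)\le G_m(w(x))\qquad\text{and}\qquad p_{\rm ex}(x)\ge G_1(w(x)).
$$

This proves (a). Evaluating at the two critical values gives

$$
z_1\le w(c_{\rm ex})\le w(c_{\rm K})\le z_m. \tag{11}
$$

As $w$ is convex with $w(0)=0$, we get $c_{\rm K}/c_{\rm ex}\le w(c_{\rm K})/w(c_{\rm ex})\le z_m/z_1$. This proves (b).

For (c), condition on $T$ and let $\Delta:=z_m-z_1$. By (11) and Theorem 4(c),

$$
\mathbb P[\mathrm{LR}>c_{\rm ex}\mid T]\le\mathbb E\,G_1(z_1-\xi),\qquad \mathbb P[\mathrm{LR}>c_{\rm K}\mid T]\ge\mathbb E\,G_1(z_1-\xi+\Delta).
$$

The second expectation is at least $G_1(z_m)$, since $\xi\ge0$. It remains to show that

$$
G_1(v+\Delta)\ge G_1(\Delta)\,G_1(v)\qquad\text{for all }v\in\mathbb R. \tag{12}
$$

For $v\le0$ this is clear. For $v>0$, the ratio $G_1(v+\Delta)/G_1(v)$ is the $f_1$-weighted average over $s>v$ of
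$$\frac{f_1(s+\Delta)}{f_1(s)}=e^{-\Delta/2}\sqrt{\frac s{s+\Delta}}.$$
This function is increasing, so its average over $s>v$ is at least its average over $s>0$, which is $G_1(\Delta)$. This proves (12).

Apply (12) with $v=z_1-\xi$ and average over $\xi$ and $T$. This gives $\pi_{\rm K}\ge\kappa_1\pi_{\rm ex}$. ∎

**Proof of Theorem 2.** *The designs.* Let $e_i$ denote coordinate vectors. For $1\le j\le m$ and $r>0$, let $\Theta(j,r)\in\mathbb R^{k\times m}$ have columns $\sqrt r\,k^{3/8}e_i$ for $i\le j$ and $k^{3/2}e_i$ for $i>j$. Let

$$
\gamma:=\big(t\,k^{1/4}/k^3\big)^{1/2}e_m\in\mathbb R^m,\qquad\theta:=\Theta(j,r)\,\gamma,
$$

where $t\ge0$ if $j<m$, and $t=0$ if $j=m$. Then $\|\theta\|^2=tk^{1/4}$. We verify (9) and (10) for these designs.

Write $T=\Theta(j,r)+E$, where $E$ has independent standard Gaussian entries. Split $T=(T_1\ \ T_2)$ after column $j$. Then

$$
T_1^TT_1=(k+rk^{3/4})\,\mathrm{Id}+O_{\mathbb P}(\sqrt k),\quad T_2^TT_2=k^3\,\mathrm{Id}+O_{\mathbb P}(k^{3/2}),\quad T_1^TT_2=O_{\mathbb P}(k^{3/2}).
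$$

The Schur complement of $T_2^TT_2$ equals $T_1^TT_1+O_{\mathbb P}(1)$. Block inversion gives

$$
(T^TT)^{-1}=\operatorname{diag}\big((k+rk^{3/4})^{-1}\mathrm{Id}_j,\ 0\big)+O_{\mathbb P}(k^{-3/2}).
$$

By Weyl's inequality, $\lambda_i=k+rk^{3/4}+O_{\mathbb P}(\sqrt k)$ for $i\le j$, and $1/\lambda_i=O_{\mathbb P}(k^{-3/2})$ for $i>j$. This is (9).

Next, $\theta=T\gamma-E\gamma$. Here $\|E\gamma\|=O_{\mathbb P}(\sqrt k\,\|\gamma\|)=o_{\mathbb P}(1)$, and $|U_i^TT\gamma|\le\sqrt{\lambda_i}\,\|\gamma\|=o_{\mathbb P}(1)$ for $i\le j$. So $\theta$ lies within distance $o_{\mathbb P}(1)$ of the span of $U_{j+1},\dots,U_m$. As $S-\theta$ is standard Gaussian and independent of $T$, (10) follows. Lemma 9 gives

$$
k^{-1/4}\,\mathrm{LR}\to_d\chi^2(j)/r+t. \tag{13}
$$

Now take $r=1$. Apply Lemma 9 with central $q$ and deterministic eigenvalues satisfying (9). Apply it once more after replacing all eigenvalues by $\lambda_1$, which corresponds to $j=m$. The limit laws are continuous, so the distribution functions converge uniformly. The usual subsequence argument extends this to the random eigenvalues:

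$$
\sup_{x\ge0}\big|p_{\rm ex}(k^{1/4}x)-G_j(x)\big|\to_{\mathbb P}0,\qquad\sup_{x\ge0}\big|p_{\rm K}(k^{1/4}x)-G_m(x)\big|\to_{\mathbb P}0. \tag{14}
$$

In particular, $k^{-1/4}c_{\rm ex}\to_{\mathbb P}z_j$ and $k^{-1/4}c_{\rm K}\to_{\mathbb P}z_m$.

Let $(\theta_k,\Theta_k)$ be the design with the given $j<m$, with $r=1$ and $t=z_j$.

(a) By (13) and (14), $\pi_{\rm ex}\to\mathbb P[\chi^2(j)+z_j>z_j]=1$.

To realize the design in Model 1, recall that $\sigma$, $\rho$, and $\Sigma$ are smooth functions of $\delta$ determined by $\Omega$. The map
$$\delta\mapsto\Sigma^{1/2}(\mathrm{Id}_m-\delta\rho^T)^{-1}\delta/\sigma$$
is smooth near zero, vanishes at zero, and has an invertible derivative there. Since $\gamma\to0$, it takes the value $\gamma$ at some $\delta$ near zero for all large $k$. With this $\delta$, set
$$\Pi_0:=Q^{-1/2}\Theta_k\Sigma^{1/2}(\mathrm{Id}_m-\delta\rho^T)^{-1}.$$
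This matrix has rank $m$, and (1) returns $(\theta_k,\Theta_k)$.

(b) Fix $\epsilon>0$. Put $x_k:=k+(1+\epsilon)k^{3/4}$ and $c_k^*:=c_k(x_k,\dots,x_k)$.

Consider first the null design $\theta=0$, $\Theta=\Theta(m,1+2\epsilon)$. By (9), $\lambda_1\ge x_k$ with probability tending to one. On that event, $c_k(\lambda_1,\dots,\lambda_j)\le c_k^*$ by monotonicity. Validity thus implies $\mathbb P[\mathrm{LR}>c_k^*]\le\alpha+o(1)$, and (13) yields

$$
\liminf_{k\to\infty}k^{-1/4}c_k^*\ge\frac{z_m}{1+2\epsilon}.
$$

Under $(\theta_k,\Theta_k)$, we instead have $\lambda_j\le x_k$, and hence $c_k(\lambda_1,\dots,\lambda_j)\ge c_k^*$, with probability tending to one. By (13),

$$
\limsup_{k\to\infty}\mathbb P[\mathrm{LR}>c_k(\lambda_1,\dots,\lambda_j)]\le G_j\Big(\frac{z_m}{1+2\epsilon}-z_j\Big).
$$

Let $\epsilon\to0$.

(c) Combine (13) and (14) for $j=r=1$. Taking $t=z_1$ gives $\pi_{\rm K}\to G_1(z_m-z_1)=\kappa_1$. Taking $t=0$ gives the three statements under the null. ∎

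**Proof of Corollary 3.** Theorem 1(c) bounds the supremum by $1-\kappa_1=\mathbb P[\chi^2(1)\le z_m-z_1]$. Parts (a) and (c) of Theorem 2 show that this value is approached. By parts (a) and (b) with $j=1$, every valid nonincreasing family $c_k(\lambda_1)$ has a worst-case loss of at least $1-\kappa_1$. ∎
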